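# Class-Preserving Pattern Learning over Fixed Alphabets: A Quasi-Polynomial Lower Bound under Non-Uniform ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stephan, Yoshinaka and Zeugmann showed that consistent, conservative and class-preserving learning of the non-erasing pattern languages is *NP*-hard over an infinite alphabet, and they asked what happens over a fixed finite one. The present work gives a quasi-polynomial lower bound for every fixed alphabet with at least two letters. A polynomial-time learner with these three properties yields circuits of size $2^{O(\sqrt m\log^3 m)}$ for 3-*SAT* with $m$ clauses. Under the non-uniform Exponential Time Hypothesis, no such learner, and no algorithm for finding descriptive patterns, runs in time $N^{o(\log N/(\log\log N)^6)}$ on inputs of size $N$. For inputs containing a word of logarithmic length, the exponent is optimal up to the $\log\log N$ factors. In contrast, any two of the three properties can be achieved in time $N^{O(f(N))}$ for an arbitrarily slowly growing computable $f$. Whether the task is *NP*-hard remains open.

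## 1 Introduction

Pattern languages go back to Angluin [2]. A *pattern* $\pi$ is a non-empty string of letters from an alphabet $\Sigma$ and of variables. Its *non-erasing language* $L(\pi)$ consists of the words that arise when each variable is replaced, uniformly, by a non-empty word over $\Sigma$. The class of these languages is called *PAT*. Throughout, $\Sigma$ is fixed, has $q\ge 2$ letters and contains $0$ and $1$. Constants in the $O$-notation may depend on $q$, logarithms have base 2, and patterns are identified up to renaming of variables.

In Gold's model [12], a learner reads an enumeration of a language and has to converge to a correct hypothesis. Three further properties are natural. The learner is *consistent* if each hypothesis contains the data seen. It is *conservative* if it abandons only hypotheses refuted by the data. It is *class-preserving* if each hypothesis belongs to the class to be learned.

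A learner for *PAT* with all three properties must always conjecture a *descriptive* pattern, that is, one whose language is inclusion-minimal among the pattern languages containing the data [19]. The classical algorithms of Angluin [2] and Shinohara [18] find descriptive patterns of maximum length, and Angluin proved that this is *NP*-hard. A descriptive pattern can, however, be much shorter than the maximum.

Stephan, Yoshinaka and Zeugmann [19] removed the length requirement. They showed that a consistent polynomial-time learner exists iff the problems in $W[1]$ are non-uniformly fixed-parameter tractable. For an infinite alphabet, they showed that a polynomial-time learner with all three properties exists iff $P=NP$. Their Open Problem 6 asks whether this *NP*-hardness holds for a fixed finite alphabet. Fernau, Manea, Mercaş and Schmid [9] later related descriptive patterns to the membership problem for many subclasses. As far as the author knows, all *NP*-hardness proofs without a length requirement use an unbounded supply of letters.

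For a fixed alphabet, the results of [19] give only $W[1]$-hardness, which already follows from consistency. They thus leave open whether the three properties together cost more than consistency alone. The present work shows that they do under the *non-uniform Exponential Time Hypothesis* (non-uniform ETH). This hypothesis says that, for some $\delta>0$, satisfiability of 3-CNF formulas with $n$ variables has no circuits of size $O(2^{\delta n})$. With $N$ denoting the input size, the results are as follows:

- Under non-uniform ETH, no consistent, conservative and class-preserving learner for *PAT* runs in time $N^{o(\log N/(\log\log N)^6)}$, whatever its hypothesis space. The same holds for computing descriptive patterns (Theorem 3).
- This bound holds already for inputs containing a word of length at most $\log N$. On such inputs, time $N^{O(\log N)}$ suffices (Theorem 4).
- Any two of the three properties can be achieved in time $N^{O(f(N))}$, for every computable, non-decreasing and unbounded $f\ge1$. For the subclass generated by unavoidable patterns, any two can be achieved in polynomial time, while the lower bound for all three persists (Theorems 3 and 5).

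These results do not establish *NP*-hardness, so Open Problem 6 of [19] is not settled in its literal form.

The main difficulty is to force an unknown learner to conjecture a prescribed language $L(\pi)$ after little data. This calls for a small set $S\subseteq L(\pi)$ such that every pattern language containing $S$ contains $L(\pi)$. In general there is no computable bound on the lengths of the words needed, since inclusion of pattern languages is undecidable over fixed alphabets [6, 11].

The way out is to use unavoidable patterns. Their languages contain all sufficiently long words, and this bounds the words in $S$. It also makes membership trivial for long words. Section 2 therefore constructs short unavoidable patterns whose membership problem is hard on words not much shorter than the length at which it becomes trivial. Section 3 derives the results on learning.

## 2 The Membership Problem for Unavoidable Patterns

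Call a pattern *open* if it consists only of variables, and its first and its last variable each occur exactly once. These two variables can absorb additional letters. Hence every open pattern $\pi$ satisfies

$$\Sigma^*\,L(\pi)\,\Sigma^*=L(\pi). \tag{1}$$

Call an open pattern *unavoidable* if its language is cofinite over every finite alphabet. For example, $x_1x_2x_3x_2x_4$ is unavoidable; over two letters it generates all words of length at least 7. An open pattern is unavoidable iff the part between its outer variables is empty or unavoidable in the classical sense. This is decidable by the theorem of Bean, Ehrenfeucht and McNulty [4] and Zimin [20]. Let *UNAV* be the class of languages over $\Sigma$ generated by unavoidable patterns. It contains $\Sigma^+=L(x)$.

Membership is known to be $W[1]$-hard when parameterized by the length of the pattern [10, 19]. What the next theorem adds is condition (c).

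**Theorem 1.** *From a 3-CNF formula $F$ with $m\ge2$ clauses one can compute, in time $2^{O(\sqrt m\log m)}$, an unavoidable pattern $\pi_F$ and a word $w_F\in\Sigma^+$ such that*

- *(a) $F$ is satisfiable iff $w_F\in L(\pi_F)$;*
- *(b) $|\pi_F|=O(\sqrt m\log^2m)$ and $|w_F|=2^{O(\sqrt m)}$;*
- *(c) $L(\pi_F)$ contains all words of length at least $B$, for some $B=2^{O(\sqrt m\log^3m)}$.*

**Proof.** The first two steps translate $F$ into a subsequence problem over a large alphabet. The remaining steps express that problem over $\Sigma$ by an unavoidable pattern.

*Step 1: a small constraint graph.* This step groups the Boolean variables and routes their values, in the spirit of Marx [17].

Assume that each clause has exactly three literals, possibly repeated. Number the Boolean variables with $d=\lceil\log(3m)\rceil$ bits. Let $\Lambda_0$ list the $3m$ occurrences of literals, clause by clause. For $i=1,\dots,d$, the list $\Lambda_i$ consists of those entries of $\Lambda_{i-1}$ whose variable has $0$ as its $i$-th lowest bit, followed by the other entries. The order within each of the two parts is kept. This is radix sorting, so in $\Lambda_d$ the occurrences of each variable are consecutive.

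Let $b=3\lceil\sqrt m\rceil$. Cut each list into blocks of $b$ consecutive entries, the last block possibly being shorter. These blocks are the vertices of a graph $(V,E)$ with the following edges:

- a block of $\Lambda_{i-1}$ is joined to every block of $\Lambda_i$ with which it shares an occurrence;
- consecutive blocks of $\Lambda_d$ are joined.

The entries of a block of $\Lambda_{i-1}$ form at most two intervals of $\Lambda_i$, and each of them meets at most two blocks. Hence $|V|+|E|=O(\sqrt m\log m)$.

For each Boolean variable, the blocks containing it induce a connected subgraph. Indeed, each occurrence traces a path from $\Lambda_0$ to $\Lambda_d$, and in $\Lambda_d$ the relevant blocks are consecutive.

For $u\in V$, let $A_u$ be the set of assignments to the Boolean variables occurring in $u$. A block of $\Lambda_0$ consists of whole clauses, and for such a block only the assignments satisfying these clauses are admitted. Then $|A_u|\le2^b$. Two assignments *agree* if they coincide on their common variables. By connectivity, $F$ is satisfiable iff one can choose $a_u\in A_u$ for all $u\in V$ such that the choices agree along every edge.

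*Step 2: a subsequence problem.* Say that a string $\alpha$ of variables *embeds* into a word $z$ if some map $\varphi$ from variables to single symbols makes $\varphi(\alpha)$ a subsequence of $z$. The map need not be injective. This is the matching notion of [14] without gap constraints. The use of opposite orders below is familiar from reductions for permutation patterns, cf. [5].

The word $z$ uses the following symbols:

- a separator $\#$;
- two brackets $\langle_{u,a}$ and $\rangle_{u,a}$ for each $u\in V$ and $a\in A_u$;
- one symbol for each edge $\{u,v\}$ and each agreeing pair $a\in A_u$, $a'\in A_v$. This symbol is said to *belong* to $(u,a)$ and to $(v,a')$.

Fix orders on $V$, on $E$ and on each $A_u$. Let $R_{u,a}$ list the symbols belonging to $(u,a)$, sorted by their edges. Put

$$Z_u=\prod_{a\in A_u\text{ ascending}}\langle_{u,a}\,R_{u,a}\,\rangle_{u,a},\qquad Z'_u=\prod_{a\in A_u\text{ descending}}\langle_{u,a}\,\rangle_{u,a}.$$

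Take a variable $x_\#$, variables $x_u,x'_u$ for $u\in V$, and variables $x_e$ for $e\in E$. Let $X_u$ list, in order, the $x_e$ with $u\in e$. Define

$$z=\#\prod_{u\in V}\bigl(Z_u\,\#\,Z'_u\,\#\bigr),\qquad \alpha=x_\#\prod_{u\in V}\bigl(x_u\,X_u\,x'_u\;x_\#\;x_u\,x'_u\;x_\#\bigr).$$

Then $|z|=2^{O(\sqrt m)}$ and $|\alpha|=O(\sqrt m\log m)$. Every variable of $\alpha$ occurs at least twice.

Suppose that agreeing choices $a_u$ exist. Map $x_\#$ to $\#$, and map $x_u,x'_u$ to the two brackets of $(u,a_u)$. Map $x_{\{u,v\}}$ to the symbol belonging to $(u,a_u)$ and $(v,a_v)$. This embeds $\alpha$ into $z$.

Conversely, let $\varphi$ be an embedding. Both $x_\#$ and $\#$ occur exactly $2|V|+1\ge3$ times, whereas every other symbol occurs exactly twice in $z$. So $\varphi(x_\#)=\#$, and the separators are matched in order.

It follows that $\varphi(x_u)$ and $\varphi(x'_u)$ are brackets which appear in this order in both $Z_u$ and $Z'_u$. Brackets of different assignments appear in opposite orders in these two words. Hence they are the two brackets of one assignment $a_u$. For an edge $e=\{u,v\}$, the symbol $\varphi(x_e)$ then lies in both $R_{u,a_u}$ and $R_{v,a_v}$, so $a_u$ and $a_v$ agree.

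Thus $F$ is satisfiable iff $\alpha$ embeds into $z$.

*Step 3: a periodic template.* Let $\lambda=\lceil\log(4|z|)\rceil=O(\sqrt m)$. Let $t$ be the least positive integer with

$$q^{t-2}\ge48\,t^2\lambda .$$

Then $3\le t=O(\log m)$, and by minimality $q^t<48q^3t^2\lambda$. Put $Q=t\lambda$ and $D=4Q$.

We need a map $\theta:\mathbb Z\to\Sigma\cup\{?\}$ of period $D$ such that $\theta(i)={?}$ iff $t$ divides $i$. These positions are called *holes*. The required property is:

> If $i\not\equiv j\pmod D$, then for some $s$ with $0\le s<t$ the values $\theta(i+s)$ and $\theta(j+s)$ are two different letters of $\Sigma$.

Choose the letters at the residues modulo $D$ which are not holes independently and uniformly. For distinct residues $i,j$, consider the event that the property fails for $\{i,j\}$.

The $t$ pairs $\{i+s,j+s\}$ form a forest on $\mathbb Z_D$. To see this, put $h=j-i$. The multigraph with one edge $\{p,p+h\}$ for each $p\in\mathbb Z_D$ is a disjoint union of cycles, one for each coset of the subgroup generated by $h$. A cycle among our pairs would therefore require a whole coset inside $\{i,\dots,i+t-1\}$. This is impossible, because a coset of a non-trivial subgroup meets every set of $D/2$ consecutive residues, and $D-t\ge D/2$.

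At most two of the pairs contain a hole. The other pairs form a forest with at least $t-2$ edges, so the event has probability at most $q^{2-t}$.

The event for $\{i',j'\}$ shares a random letter with it only if $i'$ or $j'$ is at cyclic distance less than $t$ from $i$ or $j$. There are fewer than $4tD$ such events, counting the event itself.

By the Lovász Local Lemma [1], events of probability at most $p$, each mutually independent of all but $\Delta$ others, can all be avoided if $3p(\Delta+1)\le1$. Here $3q^{2-t}\cdot4tD=48t^2\lambda q^{2-t}\le1$. So $\theta$ exists, and exhaustive search finds it in time $2^{O(D)}=2^{O(\sqrt m\log m)}$.

*Step 4: the pattern and the word.* For each variable $x$ of $\alpha$, take $t+1$ new variables and let

$$\Gamma_x=y_{x,1}\cdots y_{x,t}\;y_{x,0}\;y_{x,1}\cdots y_{x,t}.$$

Write $\alpha=\alpha_1\cdots\alpha_r$. With further new variables $p_0,\dots,p_r$, let

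$$\pi_F=p_0\,\Gamma_{\alpha_1}\,p_1\,\Gamma_{\alpha_2}\,p_2\cdots\Gamma_{\alpha_r}\,p_r .$$

This pattern is open and has length $r(2t+2)+1=O(\sqrt m\log^2m)$.

A *label* is a word in $\Sigma^\lambda$. Give one label to each symbol occurring in $z$, and three *private* labels to each position of $z$. Since $q^\lambda\ge4|z|$, all these labels can be chosen distinct.

The word $w_F$ arises from $\theta(0)\theta(1)\cdots\theta(8Q|z|-1)$ by filling the holes. Cut this string into *cells* of length $Q$, so that each cell has $\lambda$ holes. Group the cells into *units* of eight. In the $i$-th unit:

- the holes of each of the cells $2,\dots,6$ spell the label of the $i$-th symbol of $z$;
- the holes of the cells $1,7,8$ spell the three private labels of position $i$.

Then $|w_F|=2^{O(\sqrt m)}$, which completes (b). The property of $\theta$ gives:

$$\text{equal factors of } w_F \text{ of length at least } t \text{ start at positions congruent modulo } D. \tag{2}$$

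*Step 5: proof of (a).* Suppose that $\varphi$ embeds $\alpha$ into $z$. Every unit starts at a multiple of $D$. Hence the factor of length $D+t$ starting at its second cell depends only on the symbol which the unit represents. Cells 2 and 6 are equal and start at distance $D$. So this factor has the form $YvY$, with $|Y|=t$ and $v$ non-empty.

Substitute the variables of $\Gamma_x$ so that it becomes this factor for the symbol $\varphi(x)$. The embedding selects $r$ units in increasing order. The parts of $w_F$ before, between and after the selected factors are non-empty and serve as values of $p_0,\dots,p_r$. Thus $w_F\in L(\pi_F)$.

Conversely, suppose that a substitution maps $\pi_F$ to $w_F$. The image of $\Gamma_x$ is a word $g_x=YvY$ with $|Y|\ge t$. By (2), $|Yv|$ is a positive multiple of $D$. Therefore $|g_x|>4Q$, and every occurrence of $g_x$ contains a complete cell.

Since $x$ occurs at least twice in $\alpha$, the word $g_x$ has at least two occurrences in $w_F$. By (2), the complete cells in any two occurrences correspond to each other and have the same labels. A private label is carried by only one cell, so no occurrence contains a complete cell with a private label.

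Consequently, every occurrence of $g_x$ lies within the cells $1,\dots,7$ of one unit. Its first complete cell carries the label of the symbol represented by that unit. This symbol is the same for all occurrences; call it $\varphi(x)$.

The images of $\Gamma_{\alpha_1},\dots,\Gamma_{\alpha_r}$ are disjoint and each is longer than half a unit. Hence they lie in $r$ different units, in increasing order. So $\varphi$ embeds $\alpha$ into $z$. Together with Step 2, this proves (a).

*Step 6: proof of (c).* Let $K=(q^t+1)(t+1)$. Cut any word of length $K$ into $q^t+1$ pieces of length $t+1$. Two pieces begin with the same $t$ letters. So the word has a factor $YvY$ with $|Y|=t$ and $v$ non-empty.

Now let $B=1+rq^K(K+1)$, and consider any word of length at least $B$. After its first letter, mark $rq^K$ consecutive pieces of length $K+1$. At least $r$ of them begin with the same $K$ letters. Hence one factor $YvY$ occurs $r$ times, with at least one letter before, between and after these occurrences. Mapping every $\Gamma_x$ to this factor shows that the word is in $L(\pi_F)$.

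This argument works for every alphabet size, so $\pi_F$ is unavoidable. For the given alphabet,

$$\log B=O(tq^t+\log r)=O(t^3\lambda+\log r)=O(\sqrt m\log^3m).\qquad\square$$

The shape of $\Gamma_x$ is essential. A repeated block of about $\lambda$ variables could also identify a symbol of $z$, but it would make the pattern too long for the next section. The block $\Gamma_x$ achieves the same with $O(\log\lambda)$ variables.

## 3 Learning Theory

We first fix the learning model. A *text* for a non-empty language $L$ is an infinite sequence of words whose range is $L$. A *learner* $M$ is a Turing machine which maps non-empty finite sequences of words to indices in a *hypothesis space* $\{H_i:i\in I\}$. It *learns* a class $C$ if, on every text for every $L\in C$, its outputs on the initial segments converge to an index of $L$. No decidability assumption is made on the hypothesis space.

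Write $\sigma\diamond w$ for the sequence $\sigma$ extended by the word $w$. The learner is

- *consistent* if $\mathit{range}(\sigma)\subseteq H_{M(\sigma)}$;
- *conservative* if $\mathit{range}(\sigma\diamond w)\subseteq H_{M(\sigma)}$ implies $M(\sigma\diamond w)=M(\sigma)$;
- *class-preserving* if $\{H_i:i\in I\}=C$.

The first two conditions are required on all initial segments of texts for languages in $C$. All classes considered here contain $\Sigma^+$, so this covers all sequences of non-empty words.

The *size* of an input is the sum of $|w|+1$ over its entries $w$. An input of size $N$ is called *logarithmic* if it contains a word of length at most $\log N$.

The following facts of Angluin [2] hold for $q\ge2$. If $|\pi|=|\tau|$, then $L(\pi)\subseteq L(\tau)$ iff $\pi$ arises from $\tau$ by substituting single letters or variables for its variables. In particular, patterns with the same language are equal up to renaming.

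The next theorem provides the data which force a learner. Choosing one counterexample for each competing pattern is the usual finite thickness argument [3]. It is also known that inclusion between patterns without constants is related to avoidability, cf. [16]. The point here is that for cofinite targets all counterexamples can be taken short.

**Theorem 2.** *Let $\pi$ be an open pattern of length $\ell$ with $\Sigma^B\subseteq L(\pi)$. Then there is a set $S_\pi\subseteq L(\pi)$ of at most $\ell^\ell+4$ words, each of length at most $B$, such that $0^\ell\in S_\pi$ and every pattern $\tau$ satisfies*

$$S_\pi\subseteq L(\tau)\ \Longrightarrow\ L(\pi)\subseteq L(\tau).$$

**Proof.** Begin with the words $0^\ell$, $1^\ell$, $10^{\ell-1}$ and $0^{\ell-1}1$. They are in $L(\pi)$ because $\pi$ is open, and $\ell\le B$.

Let $\tau$ generate these words. Then $|\tau|\le\ell$. A constant of $\tau$ would occur in both $0^\ell$ and $1^\ell$, so $\tau$ has none. In a substitution producing $10^{\ell-1}$, the value of the first variable contains the only $1$. Hence this variable occurs once. The word $0^{\ell-1}1$ shows the same for the last variable. Thus $\tau$ is open.

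There are at most $\sum_{j=1}^{\ell}j!\le\ell^\ell$ open patterns of length at most $\ell$. For each such $\tau$ with $L(\pi)\not\subseteq L(\tau)$, add a shortest word $w\in L(\pi)\setminus L(\tau)$. The resulting set $S_\pi$ satisfies the implication.

It remains to bound $|w|$. If $|w|>B$, then the prefix of $w$ of length $B$ is in $L(\pi)$. By (1), this prefix is not in $L(\tau)$, for otherwise $w$ would be. This contradicts the choice of $w$. $\square$

The main result combines Theorems 1 and 2 with the test used in [19], which is to observe whether one further word makes the learner change its mind.

**Theorem 3.** *There is a constant $c$, depending only on $\Sigma$, for which the following holds. Let $T$ be non-decreasing with $T(N)\ge N$. Suppose that one of the following runs in time $T(N)$ on all logarithmic inputs of size $N$:*

- *(i) a consistent, conservative and class-preserving learner for a class $C$ with $\mathit{UNAV}\subseteq C\subseteq\mathit{PAT}$;*
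- *(ii) an algorithm which outputs a descriptive pattern for a given finite set of words.*

*Then satisfiability of 3-CNF formulas with $m$ clauses has circuits of size*

$$T\bigl(2^{\lceil c\sqrt m\log^3m\rceil}\bigr)^{O(1)}.$$

*In particular, under non-uniform ETH neither (i) nor (ii) runs in time $N^{o(\log N/(\log\log N)^6)}$, even on logarithmic inputs.*

**Proof.** Let $\ell_m=O(\sqrt m\log^2m)$ and $B_m=2^{O(\sqrt m\log^3m)}$ bound $|\pi_F|$ and $B$ in Theorem 1 for all formulas with $m$ clauses.

Consider an unavoidable pattern $\pi$ with $|\pi|\le\ell_m$ and $\Sigma^{B_m}\subseteq L(\pi)$. Let $\sigma_\pi$ list the set $S_\pi$ of Theorem 2, followed by the word consisting of $2^{\ell_m}$ zeros. By (1), all entries of $\sigma_\pi$ are in $L(\pi)$. Since $\sigma_\pi$ contains $0^{|\pi|}$, it is logarithmic, and so are its extensions. Its size is at most

$$(\ell_m^{\ell_m}+4)(B_m+1)+2^{\ell_m}+1=2^{O(\sqrt m\log^3m)}.$$

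There are at most $\ell_m^{\ell_m}$ such patterns. Hence the table of all pairs $(\pi,\sigma_\pi)$ also has size $2^{O(\sqrt m\log^3m)}$. It depends only on $m$ and is built into the circuit. This is the only non-uniform part of the reduction.

Given $F$, compute $\pi=\pi_F$ and $w=w_F$, and look up $\sigma=\sigma_\pi$.

In case (i), let $M$ be the learner. Its hypothesis on $\sigma$ is a pattern language containing $S_\pi$. By Theorem 2, this hypothesis contains $L(\pi)$. Extend $\sigma$ to a text for $L(\pi)$. Being conservative, $M$ never changes its mind on this text after $\sigma$. As $L(\pi)\in C$ has to be learned, it follows that $H_{M(\sigma)}=L(\pi)$. Therefore

$$F\text{ is satisfiable}\iff w\in L(\pi)\iff M(\sigma\diamond w)=M(\sigma).$$

In the last equivalence, one direction is conservativeness and the other is consistency.

In case (ii), let $\tau$ be the output on the set of words in $\sigma\diamond w$. Theorem 2 gives $L(\pi)\subseteq L(\tau)$. If $w\in L(\pi)$, then $\pi$ generates the whole input. Descriptiveness then gives $L(\tau)=L(\pi)$, and hence $\tau=\pi$. If $w\notin L(\pi)$, then $\tau\ne\pi$. So comparing $\tau$ with $\pi$ decides $F$.

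Choose $c$ such that $N_m=2^{\lceil c\sqrt m\log^3m\rceil}$ bounds the size of the table and of $\sigma\diamond w$. In both cases the procedure takes time $T(N_m)^{O(1)}$, and so it has circuits of size $T(N_m)^{O(1)}$.

For the last claim, note that

$$\frac{(\log N_m)^2}{(\log\log N_m)^6}=\Theta(m).$$

Thus a time bound $N^{o(\log N/(\log\log N)^6)}$ gives circuits of size $2^{o(m)}$.

Now apply the Sparsification Lemma [13]. For every $\varepsilon>0$, it rewrites a 3-CNF formula with $n$ variables, in time $2^{\varepsilon n}n^{O(1)}$, as a disjunction of at most $2^{\varepsilon n}$ 3-CNF formulas with $O_\varepsilon(n)$ clauses each. One obtains circuits of size $2^{O(\varepsilon n)+o(n)}$ for every $\varepsilon>0$, contrary to non-uniform ETH. $\square$

On logarithmic inputs the lower bound is nearly attained by Angluin's exhaustive method. The proof is included because the time bound must also cover the learner's earlier hypotheses.

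**Theorem 4.** *The class PAT has a consistent, conservative and class-preserving learner which outputs descriptive patterns and runs in time $N^{O(\ell)}$, where $\ell$ is the length of a shortest input word. On logarithmic inputs it therefore runs in time $N^{O(\log N)}$.*

**Proof.** The learner keeps its pattern as long as it generates the data. Initially, and whenever the pattern is refuted, it considers all patterns of length $\ell$ which generate the data; $x_1\cdots x_\ell$ is one of them. Among those with the fewest distinct variables, it outputs the first one, say $\tau$.

This pattern is descriptive. Indeed, a pattern $\tau'$ generating the data with $L(\tau')\subsetneq L(\tau)$ would have length exactly $\ell$. It would arise from $\tau$ by substituting single symbols in a way which is not a renaming, and so it would have fewer variables. The pattern remains descriptive while further data lie in its language.

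Only finitely many patterns generate the first word of a text, and a refuted pattern never returns. So the learner converges. Its final language contains the target, and by descriptiveness it equals the target.

Each hypothesis has the length of a shortest word seen so far. Hence the first word of length $\ell$ causes a fresh choice which does not depend on earlier hypotheses. The current output can thus be computed by starting at that word. Only patterns of length $\ell$ are then considered. There are at most $(q+\ell)^\ell$ of them, and each membership test examines at most $N^\ell$ factorizations. $\square$

Restricting the search to unavoidable patterns gives a computable learner for *UNAV* with all three properties. So Theorem 3 is not vacuous for this class.

The last theorem shows that each of the three properties is needed for the lower bound. Its proof uses the pattern of Lange and Wiehagen [15] and postpones expensive hypotheses, as in [7, 19].

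**Theorem 5.** *Choose any two of the properties consistent, conservative and class-preserving.*

- *(a) For every computable, non-decreasing and unbounded $f\ge1$, the class PAT has a learner with these two properties which runs in time $N^{O(f(N))}$.*
- *(b) The class UNAV has a polynomial-time learner with these two properties.*

**Proof.** In case (a), call a pattern *affordable* at size $N$ if its length is at most $f(j)$ for some $j\le N$ for which $f(j)$ is computed within $N$ steps.

In case (b), fix a procedure which checks that a pattern is unavoidable and then lists the complement of its language. By (1), it can stop at the first length at which all words are generated. Call the pattern *affordable* at size $N$ if this procedure succeeds within $N$ steps.

In both cases, affordable patterns generate languages of the class, and every pattern of the class is affordable at all large sizes. An affordable pattern remains affordable as $N$ grows. Affordability, and membership for affordable patterns, can be tested within the claimed time.

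Write the shortest words seen as the rows of a table, and form a pattern $\rho$ from its columns. A constant column gives its letter. The other columns give variables, with equal variables exactly for equal columns.

Let $L(\pi)$ be the target. If $|\rho|=|\pi|$, then $\rho$ arises from $\pi$ by a substitution, so $L(\rho)\subseteq L(\pi)$. Otherwise $|\rho|>|\pi|$. In neither case is $L(\rho)$ a proper superset of the target. Once all shortest words of $L(\pi)$ have appeared, $\rho=\pi$.

The three learners are as follows.

- *Consistent and class-preserving.* Output $\rho$ if it is affordable and generates all data. Otherwise output the pattern $x$.
- *Consistent and conservative.* Keep the hypothesis while it contains the data. Initially, and whenever it is refuted, output $\rho$ if it is affordable and generates all data. Otherwise output the finite set of words seen.
- *Conservative and class-preserving.* Start with $x_1\cdots x_{j+1}$, where $j$ is the length of the first word. Switch to $\rho$ whenever it is affordable and the current hypothesis misses some word seen.

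Each learner has the two stated properties. Its run on all prefixes of the input can be simulated within the time bound.

From some point on, $\rho$ equals $\pi$ and is affordable. From then on the first learner outputs $\pi$. For the other two, any later mind change leads to $\pi$ and is final. If there is no later mind change, the current hypothesis contains the whole target. It is therefore not the initial pattern of the third learner, which misses the first word. So it is a subset of the data or the language of an earlier $\rho$. Neither can properly contain the target, and hence the hypothesis is correct. $\square$

Theorem 5(a) shows that no argument using only consistency and conservativeness can give a lower bound of the kind in Theorem 3. Theorems 3 and 5(b) show more for *UNAV*. This class consists of cofinite languages and is learned consistently and conservatively in polynomial time if finite sets are allowed as hypotheses. Under non-uniform ETH, requiring the hypotheses to stay in the class rules out time $N^{o(\log N/(\log\log N)^6)}$, already over two letters.

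For *PAT*, Theorems 3 and 4 determine the exponent on logarithmic inputs up to a power of $\log\log N$, again under non-uniform ETH. Unless *NP* has quasi-polynomial algorithms, a proof of *NP*-hardness would have to use inputs whose shortest words have more than polylogarithmic length. This leaves the following question.

**Open Problem 6.** *Over a fixed finite alphabet, does PAT have a consistent, conservative and class-preserving learner which runs in quasi-polynomial time on all inputs?*
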